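# The Exact Number of Random Examples Needed to Replace Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact learner that asks $k$ equivalence queries becomes a PAC learner when these queries are answered from random examples. Yarullin and Obiedkov achieve this with $\Theta(\frac k\epsilon\log\frac k\delta)$ examples, without knowing $k$ in advance. We determine all the budgets that can be guaranteed in this setting. For $\epsilon<1/2$, a nondecreasing sequence $(n_k)$ is achievable if and only if, with probability at least $1-\delta$, a coin of bias $\epsilon$ shows its $k$th head by toss $n_k$ for all $k$ simultaneously. One black-box procedure attains every such budget, and the converse holds for arbitrary PAC learners. In particular, $\big(k+(1+o(1))\sqrt{2(1-\epsilon)k\ln\ln k}\big)/\epsilon$ examples suffice. The second-order term is optimal, constant included, even if the budget has to be respected only with a fixed probability greater than $\delta$. We apply the procedure to learning implication bases.

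*Keywords:* Equivalence Queries, Implications, Law of the Iterated Logarithm, PAC Learning, Sequential Testing

## 1. Introduction

The dependencies among the attributes of a data set can be summarized by an implication basis. When the data are accessible only through an expert, such a basis can be learned in polynomial time from membership and equivalence queries [1]. An equivalence query, however, asks the expert to judge an entire theory. It is therefore usually replaced by a test on random examples, which gives a probably approximately correct (PAC) algorithm [2, 3, 4]. The expert has to label each example, so their number matters.

Angluin [3] answers the $i$th equivalence query with $\lceil\frac1\epsilon(i\ln2+\ln\frac1\delta)\rceil$ fresh examples. Yarullin and Obiedkov [5] show that $q_i=\lceil\log_{1-\epsilon}\lambda_i\rceil$ examples suffice for any positive sequence with $\sum_i\lambda_i\le\delta$. Over $k$ queries this costs $\Theta(\frac k\epsilon\log\frac k\delta)$ examples for a suitable sequence, and they prove that no choice of the $\lambda_i$ improves this order.

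Other conversions are known to be cheaper. Littlestone [6] uses $O(\frac1\epsilon(k+\log\frac1\delta))$ examples when $k$ is known. Schuurmans and Greiner [7] use sequential tests to obtain $(1+\gamma)\frac k\epsilon+O_\gamma(\frac1\epsilon\log\frac k\delta)$ examples in expectation, for every $\gamma>0$. A refinement of their method [8] gives $\frac k\epsilon+O(\frac{k^{2/3}}\epsilon\log\frac k\delta)$, also in expectation.

Closest to our procedure is the idea of running a learner on a stored sample until it is consistent. This idea comes from sample compression [9]. It was analyzed through stable compression by Hanneke and Kontorovich [10], and it underlies the Pick-to-Learn algorithm [11]. For a sample of fixed size $N$ stably compressed to $k$ points, Campi and Garatti [12] bound the error by $\frac1N\big(k+O(\sqrt{k\log(k/\delta)}+\log\frac1\delta)\big)$; see [13, 14] for recent work on such bounds. Applying their bound at each stage of a growing sample, with a union bound, leads to a second-order term of order $\sqrt{k\log k}/\epsilon$. Letting the sample grow with the observed complexity was proposed for scenario optimization by Garatti, Carè and Campi [15].

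Our main contribution is a necessary and sufficient condition. Let $\tau_k$ be the time of the $k$th head in independent tosses of a coin of bias $\epsilon<1/2$. We prove that $k$ equivalence queries can always be replaced by $n_k$ examples, with $k$ unknown, exactly when

$$\Pr(\tau_k\le n_k\text{ for all }k)\ge1-\delta .$$

The bound $n_k$ holds on every run. The condition yields the optimal second-order term $\sqrt{2(1-\epsilon)k\ln\ln k}/\epsilon$. For the simpler case of a known $k$, we determine the optimal number of examples to within two.

Section 2 gives the definitions, and Section 3 states the problem. Section 4 presents the testing procedure and proves the upper and lower bounds. Section 5 applies the procedure to implication bases, and Section 6 compares the bounds numerically.

## 2. Preliminaries

### 2.1. Contexts and Implications

A *formal context* $\mathbb K$ assigns to each of its objects a subset of a finite attribute set $M$. The intersections of these subsets, including $M$, are the *intents* of $\mathbb K$. A set $Z\subseteq M$ is a *model* of an implication $X\to Y$ if $X\not\subseteq Z$ or $Y\subseteq Z$. An implication is *valid* if all intents are its models. A set of implications is an *$\epsilon$-Horn approximation* of $\mathbb K$ if the family of its models differs from the family of intents in at most $\epsilon2^{|M|}$ sets [4].

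### 2.2. Exact and Approximate Learning

Let $U$ be a finite set, $\mathcal C\subseteq2^U$ a concept class, and $C\in\mathcal C$ the target. An *equivalence query* submits a hypothesis $H\subseteq U$. The answer is `True` if $H=C$, and otherwise an arbitrary counterexample from $H\triangle C$. A *membership query* asks whether a given point lies in $C$.

An *exact learner* $\mathcal A$ for $\mathcal C$ asks equivalence queries. It may also toss coins and consult other oracles. As in [5], each of its runs ends with the first equivalence query answered `True`. We write $k_{\mathcal A}(C)$ for the largest number of equivalence queries in a run with target $C$, and assume that it is finite.

The oracle $EX$ returns a point drawn from a distribution $\mathcal D$ on $U$, with a label saying whether it lies in $C$. The draws are independent of one another and of the randomness of the learner and its other oracles. Put $\operatorname{dist}(H,C)=\mathcal D(H\triangle C)$. An *$(\epsilon,\delta)$-PAC learner* for $\mathcal C$ outputs, for every $C\in\mathcal C$ and every $\mathcal D$, a set $H\subseteq U$ with $\operatorname{dist}(H,C)\le\epsilon$ with probability at least $1-\delta$. Throughout, $0<\epsilon,\delta<1$.

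## 3. Problem Statement: Sufficient Schedules

A *schedule* is a nondecreasing sequence $\mathbf n=(n_1,n_2,\dots)$ of positive integers. We call it *$(\epsilon,\delta)$-sufficient* if, for every $U$, every class $\mathcal C$ and every exact learner $\mathcal A$ for $\mathcal C$, there is an $(\epsilon,\delta)$-PAC learner for $\mathcal C$ that never calls $EX$ more than $n_{k_{\mathcal A}(C)}$ times on a target $C$. The PAC learner may use all the oracles of $\mathcal A$ except the equivalence oracle. It need not simulate $\mathcal A$ or be efficient. Our problem is the following.

> Given $\epsilon$ and $\delta$, describe all $(\epsilon,\delta)$-sufficient schedules.

Let $\tau_i$ be the time of the $i$th head in independent tosses with head probability $\epsilon$, and let $\tau_0=0$. Define

$$\Phi_\epsilon(\mathbf n):=\Pr(\tau_i>n_i\text{ for some }i\ge1).$$

In this language, Theorem 1 of [5] shows that $n_i=q_1+\dots+q_i$ is sufficient. These schedules satisfy

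$$\Phi_\epsilon(\mathbf n)\le\sum_i\Pr(\tau_i-\tau_{i-1}>q_i)=\sum_i(1-\epsilon)^{q_i}\le\sum_i\lambda_i\le\delta .$$

They bound each waiting time separately. We show that it is enough, and also necessary, to bound the partial sums of the waiting times.

## 4. Equivalence Testing on a Shared Sample

Algorithm 1 answers all equivalence queries from one growing list of examples. The set $R$ records the positions that have served as counterexamples. The *converted learner* runs $\mathcal A$ with this test in place of the equivalence oracle and outputs the first accepted hypothesis. The learner $\mathcal A$ sees only the examples that are returned to it.

**Algorithm 1** Equivalence testing on a shared sample

**Require:** A schedule $\mathbf n$ and the oracle $EX$. The list of examples and the set $R$ are initially empty and are kept between calls.

```
1: function Test(H)
2:     for t = 1, ..., n_{|R|+1} do
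3:         if position t is empty then (x_t, ℓ_t) ← EX()
4:         if ℓ_t ≢ (x_t ∈ H) then
5:             R ← R ∪ {t}
6:             return x_t
7:     return True
```

### 4.1. How Long Does the List Have to Be?

An example that agrees with earlier hypotheses is no longer distributed according to $\mathcal D$. We handle this dependence by giving each position a hidden threshold, in the manner of Sellke's construction for epidemics [16].

Call an execution of line 4 with $t\notin R$ a *probe* of position $t$ with the set $E=H\triangle C$. Its outcome is a *miss* if $x_t\notin E$, and a *hit at $\xi$* if $x_t=\xi\in E$.

**Lemma 1.** *The sequence of hypotheses, probes and outcomes of the converted learner can be realized on a probability space carrying independent variables $V_1,V_2,\dots$, uniform on $(0,1]$, so that $V_t>\mathcal D(E)$ whenever a probe of $t$ with $E$ misses.*

*Proof.* Fix the randomness of $\mathcal A$ and of its other oracles, and regard $x_1,x_2,\dots$ as drawn in advance. A *history* is a possible finite sequence of probe outcomes. It determines $R$ and the values $\xi_t$ found at the positions $t\in R$. Hence it determines all comparisons at these positions, all answers given to $\mathcal A$, and the next probe or the output.

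For $t\notin R$, let $W_t$ be the union of the sets with which $t$ has been probed. By induction on its length, a history occurs exactly when $x_t=\xi_t$ for all $t\in R$ and $x_t\notin W_t$ for all $t\notin R$. Its probability is therefore

$$\prod_{t\in R}\mathcal D(\xi_t)\prod_{t\notin R}\big(1-\mathcal D(W_t)\big).\tag{1}$$

Now generate the outcomes from the variables $V_t$ instead. When $t$ is probed with $E$, divide the interval $\big(\mathcal D(W_t),\mathcal D(W_t\cup E)\big]$ into consecutive half-open intervals of lengths $\mathcal D(\xi)$, one for each $\xi\in E\setminus W_t$, in a fixed order. Declare a hit at $\xi$ if $V_t$ lies in the interval of $\xi$, and a miss otherwise.

By the same induction, a history now occurs exactly when $V_t$ lies in a specified interval of length $\mathcal D(\xi_t)$ for all $t\in R$, and $V_t>\mathcal D(W_t)$ for all $t\notin R$. Its probability is again (1), so the two processes have the same law. In the second process, a miss implies $V_t>\mathcal D(W_t\cup E)\ge\mathcal D(E)$. □

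**Theorem 1.** *Let $\mathcal A$ be an exact learner and $\mathbf n$ a schedule. On a target $C$, the converted learner simulates at most $k_{\mathcal A}(C)$ equivalence queries. A run that simulates $k$ queries calls $EX$ at most $n_k$ times. For every distribution, the output $H$ satisfies*

$$\Pr(\operatorname{dist}(H,C)>\epsilon)\le\Pr\big(\tau_i>n_i\text{ for some }1\le i<k_{\mathcal A}(C)\big)\le\Phi_\epsilon(\mathbf n).$$

*Proof.* Every answer before acceptance is a valid counterexample, which gives the first claim. At the start of the $j$th query we have $|R|+1\le j$, which gives the second.

For the third, use the realization of Lemma 1 and call toss $t$ a head if $V_t\le\epsilon$. Suppose that a hypothesis $H$ with $\operatorname{dist}(H,C)>\epsilon$ is accepted at the $j$th query, and let $i=|R|+1\le j$. The true equivalence oracle would have rejected $H$, and $\mathcal A$ would then have asked another query. Hence $i\le j<k_{\mathcal A}(C)$.

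Each position $t\le n_i$ outside $R$ was probed with $H\triangle C$ and missed, so $V_t>\epsilon$. Thus the first $n_i$ tosses contain at most $|R|=i-1$ heads, that is, $\tau_i>n_i$. □

The procedure stores at most $n_k$ examples and evaluates hypotheses at most $kn_k$ times. This computation is the price of making fewer oracle calls.

We next give explicit schedules. The second one uses the standard technique of applying a maximal inequality on successive blocks [17].

**Theorem 2.** *Both of the following schedules satisfy $\Phi_\epsilon(\mathbf n)\le\delta$.*

1. $n_k=\left\lfloor\frac2\epsilon\left(k\ln2+\ln\frac1\delta\right)\right\rfloor$.
2. $n_k=\min_{i\ge k}\bar n_i$, *where, with $a=\lfloor\log_2i\rfloor+1$ and $b=\lfloor\log_2a\rfloor+1$,*

$$L_i=\ln\frac{2^{b-1}b^2(b+1)}\delta,\qquad \bar n_i=\left\lfloor\frac{i+\sqrt{2(1-\epsilon)(1+1/b)\,iL_i}+L_i}\epsilon\right\rfloor .$$

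*For fixed $\epsilon$ and $\delta$, the second schedule satisfies*

$$n_k\le\frac{k+(1+o(1))\sqrt{2(1-\epsilon)k\ln\ln k}}\epsilon\qquad(k\to\infty).\tag{2}$$

*Proof.* The increments $\tau_i-\tau_{i-1}$ are independent geometric variables of mean $1/\epsilon$. For $0\le\lambda<1$, put $u=(1-e^{-\lambda\epsilon})/\epsilon\le\lambda$. Then

$$\mathbb Ee^{\lambda\epsilon\tau_1}=\frac{\epsilon}{e^{-\lambda\epsilon}-1+\epsilon}=\frac1{1-u}.$$

Taking $\lambda=1/2$ shows that $2^{-i}e^{\epsilon\tau_i/2}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $1/\delta$ with probability at most $\delta$. Since the $\tau_i$ are integers, this proves the claim for the first schedule.

For the second, let $\psi(\lambda)=\ln\mathbb Ee^{\lambda(\epsilon\tau_1-1)}=-\lambda-\ln(1-u)$. Since $du/d\lambda=1-\epsilon u$,

$$\psi'(\lambda)=\frac{(1-\epsilon)u}{1-u}\le\frac{(1-\epsilon)\lambda}{1-\lambda},\qquad\text{and hence}\qquad\psi(\lambda)\le\frac{(1-\epsilon)\lambda^2}{2(1-\lambda)}.$$

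For real $h\ge1$ and $L>0$, set $v=(1-\epsilon)h$, $z=\sqrt{2L/v}$ and $\lambda=z/(1+z)$. Doob's inequality for the submartingale $e^{\lambda(\epsilon\tau_i-i)}$ gives

$$\Pr\Big(\max_{i\le h}(\epsilon\tau_i-i)>\sqrt{2vL}+L\Big)\le\exp\Big(-\lambda\big(\sqrt{2vL}+L\big)+\frac{v\lambda^2}{2(1-\lambda)}\Big)=e^{-L}.\tag{3}$$

Divide each range $[2^{a-1},2^a)$ into $b$ blocks of equal length. The value $L_i$ is constant on a block, and the right endpoint $h$ of the block satisfies $h\le(1+1/b)i$ for every $i$ in it. Apply (3) to each block. Each value of $b$ arises from $2^{b-1}$ values of $a$, so

$$\Pr(\tau_i>\bar n_i\text{ for some }i)\le\sum_{b\ge1}2^{b-1}b\cdot\frac\delta{2^{b-1}b^2(b+1)}=\delta .$$

Outside this event, $\tau_k\le\tau_i\le\bar n_i$ for all $i\ge k$, and so $\tau_k\le n_k$. Finally, $b\to\infty$ and $L_k=(1+o(1))\ln\ln k$, which gives (2). □

### 4.2. Is Any Other Schedule Sufficient?

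For $\epsilon<1/2$ the answer is no. This remains so when the distribution is known to be uniform and the learner may exchange random examples for membership queries.

**Theorem 3.** *Let $\epsilon<1/2$ and $\Phi_\epsilon(\mathbf n)>\delta$. For every sufficiently large $U$, the class $2^U$ has an exact learner $\mathcal A$, using only equivalence queries, with the following property. Let $\mathcal D$ be uniform, and let $\mathcal B$ be any algorithm that, on every target $C$, makes at most $n_{k_{\mathcal A}(C)}$ calls in total to $EX$ and the membership oracle. Then, for some target, the output of $\mathcal B$ has error greater than $\epsilon$ with probability greater than $\delta$.*

*Proof.* Let $\mathcal A$ always conjecture the set of counterexamples received so far. Then $k_{\mathcal A}(C)=|C|+1$.

Choose $K$ with $\Pr(\tau_i>n_i\text{ for some }i\le K)>\delta$. This probability is a polynomial in the bias of the coin. Hence there is $p\in(\epsilon,1/2)$ such that, for independent Bernoulli$(p)$ variables $Y_t$, the event

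$$F=\{Y_1+\dots+Y_{n_i}\le i-1\text{ for some }i\le K\}$$

has probability greater than $\delta$.

Let $|U|>n_K$, and put each point in $C$ independently with probability $p$. Reveal $C$ as $\mathcal B$ runs, giving label $Y_t$ to the $t$th distinct point that it encounters.

We claim that on $F$ the algorithm almost surely stops within $n_K$ calls. Otherwise, for some $i\le K$, with positive probability it makes a further call after $n_i$ calls that revealed at most $i-1$ positive points. There are finitely many transcripts of $n_i$ calls, so this happens with positive probability for one particular transcript. Let $C'$ be its set of positive points. The same transcript, followed by a further call, has positive probability on the target $C'$. But $k_{\mathcal A}(C')\le i$, so the budget on $C'$ is at most $n_i$. This contradiction proves the claim.

Condition on any run that stops within $n_K$ calls. The labels of the at least $|U|-n_K$ unseen points are still independent Bernoulli$(p)$ variables. The output misclassifies these points independently, each with probability at least $p>\epsilon$. By Hoeffding's inequality, its error exceeds $\epsilon$ with probability $1-o(1)$ as $|U|\to\infty$, uniformly over runs and algorithms. The failure probability averaged over $C$ is thus at least $\Pr(F)-o(1)>\delta$. □

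Theorems 1 and 3 together solve the problem of Section 3.

**Corollary 1.** *For $\epsilon<1/2$, a schedule $\mathbf n$ is $(\epsilon,\delta)$-sufficient if and only if $\Phi_\epsilon(\mathbf n)\le\delta$. Algorithm 1 attains every sufficient schedule.*

### 4.3. Does a Weaker Requirement Help?

The proof of Theorem 3 uses the facts that the budget is never exceeded and that the number of queries is unknown. We now relax each assumption in turn. In both cases we hide the target in a random polynomial, as in Shamir's secret sharing [18].

Let $r$ be a prime and $U=\mathbb F_r^2$. For a polynomial $f$ over $\mathbb F_r$, let $C_f\subseteq U$ be its graph. Let $\mathcal D_{f,p}$ spread mass $p$ uniformly over $C_f$ and mass $1-p$ uniformly over its complement. We run an algorithm $\mathcal B$, whose only oracle is $EX$, in two experiments.

- Under $\mathbb P_{d,p}$, the polynomial $f$ is uniform among those of degree less than $d$. The target is $C_f$ and the distribution is $\mathcal D_{f,p}$.
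- Under $\mathbb Q_p$, the points are uniform on $U$ and the labels are Bernoulli$(p)$, all independent.

Let $T$ be the number of calls made by $\mathcal B$, with $T=\infty$ if it gives no output. Let $S_t$ be the number of positive labels among the first $t$ examples. In the first experiment, let $\mathrm{Good}$ be the event that the output $H$ satisfies $\mathcal D_{f,p}(H\triangle C_f)\le\epsilon$.

**Lemma 2.** *Fix $d\ge1$, $N\ge0$ and $0<p\le1/2$. As $r\to\infty$, uniformly in $\mathcal B$,*

$$\mathbb P_{d,p}(T\le N,\ S_T<d)=\mathbb Q_p(T\le N,\ S_T<d)+o(1).\tag{4}$$

*If $p>\epsilon$, then also*

$$\mathbb P_{d,p}(T\le N,\ S_T\le d-2,\ \mathrm{Good})=o(1),\tag{5}$$

$$\mathbb P_{d,p}(T\le N,\ S_T=d-1,\ \mathrm{Good})\le\frac p{1-p}\,\mathbb P_{d,p}(T\le N,\ S_T=d-1)+o(1).\tag{6}$$

*Proof.* We modify the first $N$ examples in two ways. Under $\mathbb P_{d,p}$, we let the second coordinate of a negative example be uniform on all of $\mathbb F_r$. In both experiments, we condition the first coordinates to be distinct. This changes the laws, jointly with $f$, by at most $(N+N^2)/r$ in total variation. It therefore suffices to treat the modified experiments.

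The values of $f$ at any $d$ distinct arguments are independent and uniform. Hence, among the first $N$ examples, those preceding the $d$th positive one have the same law in both modified experiments. This proves (4).

Now condition on the coins of $\mathcal B$ and on a transcript that stops within $N$ calls with $s\le d-1$ positive examples. The output $H$ is then fixed, and $f$ is uniform among the polynomials of degree less than $d$ through these $s$ points. Its values at the remaining arguments are uniform, and they are pairwise independent if $s\le d-2$.

Put $\theta=|H|/r^2$ and $Z=|H\cap C_f|/r$. Then $\mathbb EZ\le\theta+d/r$, and $\operatorname{Var}Z\le1/r$ if $s\le d-2$. Moreover,

$$\mathcal D_{f,p}(H\triangle C_f)\ge p(1-Z)+(1-p)(\theta-1/r).$$

For large $r$, the event $\mathrm{Good}$ therefore implies

$$Z\ge\frac{1-p}p\,\theta+\gamma,\qquad\text{where }\gamma=\frac{p-\epsilon}{2p}>0 .$$

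If $s\le d-2$, this forces $Z-\mathbb EZ\ge\gamma-d/r$, and Chebyshev's inequality gives (5). If $s=d-1$, Markov's inequality bounds its probability by $p/(1-p)$ as soon as $d/r\le\gamma p/(1-p)$. This gives (6). □

The next theorem shows that (2) is optimal even when the budget may be exceeded on most runs. Its change of measure follows the idea of Farrell's lower bound for sequential tests [19].

**Theorem 4.** *Let $\epsilon<1/2$ and $\delta<\beta\le1$, and let $\mathbf n$ be a schedule. Suppose that every class with an exact learner $\mathcal A$ using only equivalence queries has an $(\epsilon,\delta)$-PAC learner, using only $EX$, that stops within $n_{k_{\mathcal A}(C)}$ calls with probability at least $\beta$ for every target $C$ and every distribution. Then*

$$\limsup_{k\to\infty}\frac{\epsilon n_k-k}{\sqrt{2(1-\epsilon)k\ln\ln k}}\ge1 .$$

*Proof.* Suppose that the upper limit is less than some $c\in(0,1)$. Choose $c'\in(c,1)$ and $\alpha>1$ with $\alpha c'^2<1$, and put $\eta=(\beta-\delta)/5$.

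*Step 1: a sequence of scales.* Define

$$N_j=\lceil e^{j^\alpha}\rceil,\qquad w_j=\sqrt{2\epsilon(1-\epsilon)N_j\ln\ln N_j},$$

$$k_j=\lfloor\epsilon N_j-cw_j\rfloor,\qquad d_j=k_j-j,\qquad p_j=\epsilon-c'w_j/N_j .$$

Since $\sqrt{2(1-\epsilon)k_j\ln\ln k_j}\sim w_j$, for large $j$ we have $\epsilon n_{k_j}\le k_j+cw_j\le\epsilon N_j$. The Kullback–Leibler divergence between the Bernoulli laws satisfies

$$\mathrm{KL}(p_j\|\epsilon)\sim\frac{(\epsilon-p_j)^2}{2\epsilon(1-\epsilon)}\sim\frac{\alpha c'^2\ln j}{N_j}.$$

Let $\Lambda_j$ be the log-likelihood ratio of $\mathbb Q_{p_j}$ to $\mathbb Q_\epsilon$ on the first $N_j$ examples. There is $j_0\ge2$ such that, for $j\ge j_0$, the $d_j$ are positive and strictly increasing, $p_j>0$, $n_{k_j}\le N_j$, and the following three estimates hold.

(a) $\mathbb Q_{p_j}(S_{N_j}\ge d_j)\le\eta/2$. This follows from Chebyshev's inequality, since $d_j-p_jN_j\sim(c'-c)w_j$ and $w_j^2/N_j\to\infty$.

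(b) The laws of the first $N_{j-1}$ examples under $\mathbb Q_{p_j}$ and $\mathbb Q_\epsilon$ are within $\eta$ in total variation. This follows from Pinsker's inequality, since $(N_{j-1}/N_j)\ln j\to0$.

(c) $\mathbb Q_{p_j}(\Lambda_j>\ln j)\le\eta$. This follows from Chebyshev's inequality, since $\Lambda_j$ has mean $(\alpha c'^2+o(1))\ln j$ and variance $O(N_j(\epsilon-p_j)^2)=O(\ln j)$.

These estimates depend only on the labels, so $j_0$ does not depend on $r$. Fix $J$ with $\sum_{j=j_0}^J\eta/j>1$, and put $d_*=N_J+2$.

*Step 2: the exact learner.* For a large prime $r>d_*$, let $\mathcal C$ consist of the graphs of polynomials of degree less than $d_*$. The learner $\mathcal A$ keeps the set $X^+$ of positive counterexamples and normally conjectures $X^+$. Immediately after $|X^+|$ reaches one of the values $d_{j_0},\dots,d_J,d_*$, it instead conjectures, once, the graph of the interpolating polynomial of degree less than $|X^+|$.

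Every hypothesis contains $X^+$, so each positive counterexample is new. Only interpolated hypotheses can receive negative counterexamples. The interpolation at $d_*$ is always correct, so $\mathcal A$ is an exact learner. If $\deg f<d_j$, it receives at most $d_j$ positive and $j-1$ negative counterexamples. Hence $k_{\mathcal A}(C_f)\le k_j$.

*Step 3: stopping probabilities.* Let $\mathcal B$ be the PAC learner that the hypothesis of the theorem provides for $\mathcal C$ and $\mathcal A$. We apply Lemma 2 finitely many times. Its estimates are uniform in $\mathcal B$, so one sufficiently large $r$ serves for all the applications.

Choose $p\in(\epsilon,1/2)$ with $N_J(p-\epsilon)\le\eta/2$. The event $T\le N_J$ implies $S_T\le d_*-2$. The PAC guarantee and (5) thus give $\mathbb P_{d_*,p}(T\le N_J)\le\delta+o(1)$. The laws of $N_J$ examples under $\mathbb Q_p$ and $\mathbb Q_\epsilon$ are within $N_J(p-\epsilon)$ in total variation, so (4) yields

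$$\mathbb Q_\epsilon(T\le N_J)\le\delta+\eta .\tag{7}$$

For $j_0\le j\le J$, we have $\mathbb P_{d_j,p_j}(T\le N_j)\ge\beta$, because $n_{k_{\mathcal A}(C_f)}\le n_{k_j}\le N_j$. The labels have the same law under $\mathbb P_{d_j,p_j}$ and $\mathbb Q_{p_j}$, so (a) and (4) yield

$$\mathbb Q_{p_j}(T\le N_j)\ge\beta-\eta .\tag{8}$$

*Step 4: change of measure.* Let $F_j=\{N_{j-1}<T\le N_j\}$. By (7) and (b), $\mathbb Q_{p_j}(T\le N_{j-1})\le\delta+2\eta$. Together with (8), this gives $\mathbb Q_{p_j}(F_j)\ge2\eta$. The event $F_j$ depends only on the coins of $\mathcal B$ and the first $N_j$ examples. Hence, by (c),

$$\mathbb Q_\epsilon(F_j)\ge\frac1j\,\mathbb Q_{p_j}(F_j,\ \Lambda_j\le\ln j)\ge\frac\eta j .$$

The events $F_{j_0},\dots,F_J$ are disjoint, yet their probabilities sum to more than $1$. This is a contradiction. □

Suppose now that a bound on the number of queries is known. Theorem 1 then gives a binomial tail, of the form established by Campi and Garatti for convex scenario programs [20]. We show that no PAC learner can save more than two examples over it.

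**Proposition 1.** *For $d\ge1$, let $N^*$ be the least $N$ with $\Pr(\operatorname{Bin}(N,\epsilon)\le d-1)\le\delta$. Every class that is exactly learnable with at most $d+1$ equivalence queries has an $(\epsilon,\delta)$-PAC learner making at most $N^*$ calls to $EX$. If $\epsilon\le1/3$, then for some such class every $(\epsilon,\delta)$-PAC learner using only $EX$ needs at least $N^*-2$ calls in the worst case.*

*Proof.* With the constant schedule $n_i=N^*$, Theorem 1 bounds the failure probability by $\Pr(\tau_d>N^*)\le\delta$.

For the lower bound, take the graphs of polynomials of degree less than $d$. Collecting $d$ positive counterexamples and interpolating identifies the target with $d+1$ queries. Suppose that $N=N^*-3\ge0$ calls suffice for some PAC learner. We may assume that it always makes exactly $N$ calls. For $p\in(\epsilon,1/2)$, (5) and (6) show that its failure probability under $\mathbb P_{d,p}$ is at least $g(p)-o(1)$, where

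$$g(p)=\Pr(\operatorname{Bin}(N,p)\le d-2)+\frac{1-2p}{1-p}\Pr(\operatorname{Bin}(N,p)=d-1).$$

For $\epsilon\le1/3$ we have $(1-2\epsilon)/(1-\epsilon)\ge(1-\epsilon)^2$. Therefore

$$g(\epsilon)\ge\Pr(\operatorname{Bin}(N+2,\epsilon)\le d-1)>\delta,$$

where the last step uses the minimality of $N^*$. Choosing first $p$ close to $\epsilon$ and then $r$ large contradicts the PAC guarantee. □

## 5. Approximate Learning of Implication Bases

We now take $U=2^M$ with the uniform distribution, and let the target be the family of intents of a context $\mathbb K$. An *implication query* asks whether a given implication is valid in $\mathbb K$. A set $X$ is an intent exactly when no implication $X\to\{y\}$ with $y\notin X$ is valid. A membership query or a call to $EX$ therefore costs at most $|M|$ implication queries.

We use the exact learner Horn1 [1], in the form underlying [5, Algorithm 4]. It maintains a list of implications that is initially empty and never longer than a minimum implication basis of $\mathbb K$. The list changes only as follows.

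- A negative counterexample costs at most one membership query per listed implication. It either strictly shrinks one premise or appends one implication.
- A positive counterexample costs no queries and strictly shrinks at least one conclusion.

**Theorem 5.** *Let $\delta\le1/2$. Horn1, combined with Algorithm 1 and either schedule of Theorem 2, outputs an $\epsilon$-Horn approximation of $\mathbb K$ with probability at least $1-\delta$. A run whose output has $m$ implications makes*

$$O\left(m|M|^2\Big(m+\frac1\epsilon\Big)+\frac{|M|}\epsilon\log\frac1\delta\right)$$

*implication queries.*

*Proof.* Correctness follows from Theorems 1 and 2. Each implication is appended once, and each of its two sides shrinks at most $|M|$ times. The run therefore simulates $k\le m(2|M|+1)+1$ equivalence queries. It makes at most $km$ membership queries and at most $n_k=O(\frac1\epsilon(k+\log\frac1\delta))$ calls to $EX$. Multiplying by $|M|$ gives the bound. □

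The corresponding bound in [5, Theorem 4] is $O\big(m|M|^2(m+\frac1\epsilon\log\frac{m|M|}\delta)\big)$.

## 6. Numerical Comparison

Table 1 evaluates the worst-case bounds for $\epsilon=0.01$ and $\delta=0.1$. The entries are values of formulas, not experimental measurements. The third column is $k\log_{1-\epsilon}(\delta/k)$, which by [5, Section 4.2] is a lower bound on $q_1+\dots+q_k$ for every admissible sequence $(\lambda_i)$.

| $k$ | [5], $\lambda_i=\frac{\delta}{i(i+1)}$ | Lower bound for any $(\lambda_i)$ | $\bar n_k$ of Theorem 2 | $k/\epsilon$ |
|---:|---:|---:|---:|---:|
| 10 | 5.54 | 4.58 | 3.11 | 1 |
| 100 | 95.8 | 68.7 | 15.1 | 10 |
| 1,000 | 1,410 | 916 | 116 | 100 |
| 10,000 | 18,600 | 11,500 | 1,050 | 1,000 |

Table 1: Examples used to simulate $k$ equivalence queries, in thousands, to three significant digits.

## 7. Summary and Open Questions

For $\epsilon<1/2$, the budgets that suffice to replace equivalence queries by random examples are exactly those with $\Phi_\epsilon(\mathbf n)\le\delta$, and testing on a shared sample attains all of them. Each query costs $1/\epsilon$ examples to first order. When the number $k$ of queries is unknown, the optimal additional cost is $\sqrt{2(1-\epsilon)k\ln\ln k}/\epsilon$, in the sense of (2) and Theorem 4.

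We leave two questions open. Algorithm 1 stores and rescans its examples, and we do not know whether every sufficient schedule can be attained when each example is discarded after it is read. Also, our lower bounds concern conversions that work for all exact learners. They do not determine the optimal number of implication queries for Horn approximation, where the structure of the class may allow further savings.
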